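# Gaps in the Index: What Degree Equations Identify in a Dyadic Link Formation Model with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two agents link with probability $F(\eta_i+\eta_j)$ and $F$ is unknown, the coefficients $\eta_i$ can be fitted by matching degrees while $F$ is estimated by kernel regression. Stephan (2024) proposes this and observes that the order of the coefficients may come out reversed. I ask what else can go wrong. Every population root of the degree equations has the correct linking probabilities, yet the roots approximate any assignment of coefficients whatsoever. The cause is gaps in the index. A root with a continuous, piecewise monotone link is correct up to an affine map unless the support of its index has at least two gaps. For the same reason, the model is identified whenever the linking probabilities fill at most two intervals, whatever the distribution of the bounded fixed effects. With three intervals identification can fail. A quantitative version yields an estimator whose maximal error, for every coefficient vector, is bounded by a measure of the gaps. Given a bound on this measure, the estimator is minimax rate optimal, down to the rate $\sqrt{\log N/N}$ available when $F$ is known.

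## 1 Introduction

Network data often come without any information on the agents. A researcher may still want to know how much more attractive one agent is than another, without committing to a logistic error. Stephan (2024) suggests a way to do this. For each candidate vector of fixed effects, one regresses the links on the implied index, as in Klein and Spady (1993), and one then searches for a vector that reproduces the observed degrees. Kernel regression does not impose monotonicity. That paper argues that the only consequence is a possible reversal of the order, and removes it with a degree-based minimax (DBMM) normalisation, which assigns zero and one to the agents of smallest and largest degree. The normalisation is also recommended for populations that contain a distant cluster of very popular agents.

This paper asks whether reversal is really the only ambiguity and, if it is not, how a wrong solution can be recognised. There are three answers.

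First, the degree equations determine the linking probabilities but, on their own, say almost nothing about the coefficients. Their population roots are dense in the set of all candidates (Theorem 1).

Second, a wrong root with a regular link must leave at least two gaps in the support of its index (Theorem 2 and Corollary 1). The same theorem shows that the model is identified whenever the support of the linking probabilities has at most one gap, and it gives a sharp bound on the dimension of the identified set when there are more (Corollary 2). The fixed effects need not have a density, and their support need not contain an interval.

Third, these statements have finite-sample counterparts. I define a number $\Delta(z)$ that can be computed from any vector $z$ and measures the gaps in its index. Every fit that agrees with the data is within $C\Delta(z)$ of the truth after an affine map. Minimising $\Delta$ gives an estimator with error at most $C\Delta(\eta)$ (Theorem 4). No estimator does better, up to a constant, over the class $\{\Delta(\eta)\le\delta\}$ (Theorem 5).

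The closest identification result is that of Gao (2020), who allows covariates and takes the fixed effects to have full support, with an extension to a bounded range. Uniqueness of additive representations is classically obtained from connectedness of the domain (Debreu 1960; Radó and Baker 1987; Chateauneuf and Wakker 1993). Work on ordinal embedding likewise requires the latent points to fill out a region (Arias-Castro 2017; Ellenberg and Jain 2019), and the latter paper notes that two distant clusters cannot be located relative to each other. All these conditions concern the unobserved coefficients. The condition here concerns only the set of linking probabilities. If the support of the coefficients contains an interval, Theorem 2 can be deduced from the classical theory. Its new content is the case of an arbitrary compact support, which is the case that matters for guarantees over all coefficient vectors. For the logistic link, the rate $\sqrt{\log N/N}$ is due to Chatterjee, Diaconis and Sly (2011).

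Section two states the assumptions and section three treats identification. Section four defines the estimator and section five bounds its error. Section six discusses clustering and proves the lower bound. Section seven concludes, and two longer proofs are in the appendix.

## 2 Model and Assumptions

**Assumption 1: The Fixed Effects**

- 1.1 There are $N$ individuals with unobserved coefficients $\eta_i\in[0,1]$.
- 1.2 In statements about a population, the $\eta_i$ are independent draws from a distribution whose support $K_0$ contains $0$ and $1$.

Every bounded nondegenerate distribution satisfies 1.2 after a change of location and scale. The finite-sample results treat $\eta$ as a fixed vector.

**Assumption 2: The Network**

- 2.1 Given $\eta$, the links $g_{ij}=g_{ji}\in\{0,1\}$, $i<j$, are independent, with $P(g_{ij}=1)=F_0(\eta_i+\eta_j)$.

**Assumption 3: The Error Distribution**

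- 3.1 $F_0$ is continuous and strictly increasing on $[0,2]$.
- 3.2 For estimation only: its difference quotients on $[0,2]$ lie in $[1/B,B]$, for a known $B\ge8$.

**Notation.** Values of $F_0$ outside $[0,2]$ play no role, so I continue $F_0$ linearly with slope one. Then $F_0^{-1}$ is defined on $\mathbb R$. The degree of $i$ is $d_i=(N-1)^{-1}\sum_{j\ne i}g_{ij}$. For sets, $A+A'=\{x+y:x\in A,\ y\in A'\}$, and $|A|$ is length or area. A *gap* of a compact subset of the line is a bounded component of its complement. Constants $C$ depend at most on $B$.

I use the area formula (Evans and Gariepy 1992, Section 3.3). For a Lipschitz map $\Phi$ from the plane to itself and a measurable set $A$,
$$\int_A|\det D\Phi|=\int_{\mathbb R^2}\#\big(A\cap\Phi^{-1}(q)\big)\,dq\ \ge\ |\Phi(A)|.$$

## 3 Identification

### 3.1 The Roots of the Degree Equations

A *candidate* is a bounded random variable $z$, jointly distributed with $\eta$. Let $(z',\eta')$ be an independent copy of $(z,\eta)$. The candidate index is $v=z+z'$ and the true index is $v_0=\eta+\eta'$. Regressing the links on the candidate index estimates the *profiled link*
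$$H_z(v)=E[F_0(v_0)\mid v].$$

**Definition 1.** A candidate is a *root* of the degree equations if $E[F_0(v_0)-H_z(v)\mid z,\eta]=0$ almost surely.

This is the population form of the moment conditions in Stephan (2024). Lemma 1 of that paper takes the limit of the kernel regression to be $F_0$ at every candidate. In fact the regression function $H_z$ changes with the candidate, with the following consequence.

**Theorem 1.**
*(a) A candidate is a root if and only if $H_z(v)=F_0(v_0)$ almost surely.*

*(b) For every candidate $t$ with values in $[0,1]$ and every integer $m\ge1$, there is a root $z$ with $|z-t|\le4/(3m+1)$.*

**Proof.** (a) Let $z$ be a root and put $R=F_0(v_0)-H_z(v)$. The degree equations and symmetry give $E[Rv_0]=0$. By the definition of $H_z$, the residual $R$ is also orthogonal to every bounded function of $v$. Hence
$$E\Big[\big(F_0(v_0)-H_z(v)\big)\big(v_0-F_0^{-1}(H_z(v))\big)\Big]=0.$$
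The two factors have the same sign and vanish together, so $R=0$. The converse is immediate.

(b) Put
$$z=\frac{\eta+3\lfloor mt\rfloor}{3m+1}.$$
Then $(3m+1)(z-t)=\eta-t-3(mt-\lfloor mt\rfloor)$ lies in $[-4,1]$. Since $v_0\in[0,2]$, it is the remainder of $(3m+1)v$ on division by three. Thus $F_0(v_0)$ is a function of $v$, and $R=0$. ∎

The argument for (a) is familiar from learning theory (Kalai and Sastry 2009; Gollakota et al. 2023). The construction in (b) adapts the failure of single index models with discrete regressors (Bierens and Hartog 1988).

Normalising does not remove these roots. If $\eta$ is uniform, then $z=(\eta+3\cdot1\{\eta>1/2\})/4$ is a root. It has the correct order and gives zero and one to the least and most popular agents. Yet it reports two distant clusters where there are none. Other choices of $t$ scramble the order.

### 3.2 Four Individuals and Three Pairings

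The roots just constructed leave holes in the support of the index. The next theorem shows that this cannot be avoided.

**Theorem 2.** *Let $Z\subset\mathbb R$ be compact. Let $U$ be continuous and of bounded variation on the convex hull of $Z+Z$, and suppose that*
$$U(x+y)=\tfrac12U(2x)+\tfrac12U(2y)\qquad\text{for all }x,y\in Z.\tag{1}$$

*(a) There is a single number $a$ such that $U(s)-as$ is constant on each connected component of $Z+Z$.*

*(b) If $Z+Z$ has $k<\infty$ components, then the restrictions of such functions to $Z+Z$, taken modulo affine functions, form a space whose dimension $d$ satisfies $(d+1)(d+2)/2\le k$. In particular, $U$ is affine on $Z+Z$ if $k\le2$.*

The idea is that four individuals can be split into two pairs in three ways, and every split gives the same total.

**Proof.** (a) The graph of $U$ is a rectifiable arc. Let $\gamma$ be its parametrisation by arc length. It is a Lipschitz homeomorphism onto the graph, and $\gamma'$ exists and has length one almost everywhere. At such parameters I say that the graph has a tangent. Put
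$$\Gamma=\{(x,\tfrac12U(2x)):x\in Z\},\qquad\Phi(s,t)=\gamma(s)+\gamma(t).$$
By (1), $\Gamma+\Gamma$ is the part of the graph above $Z+Z$. Write it as $\gamma(E)$, with $E$ compact.

Let $\mathcal N$ be the image under $\Phi$ of all pairs $(s,t)$ at which one of the two tangents is missing or the two tangents are parallel. By the area formula, $|\mathcal N|=0$.

Take $q\in\Phi(E\times E)\setminus\mathcal N$ and write $q=p_1+p_2+p_3+p_4$ with $p_i\in\Gamma$. Each of the three pairings gives a preimage of $q$ under $\Phi$. Therefore the graph has a tangent at all six points $p_i+p_j$, $i<j$, and the tangents at complementary pairs are not parallel.

Suppose that two of the four points, say $p_1$ and $p_3$, are not isolated in $\Gamma$. Choose points $p^{(n)}\in\Gamma\setminus\{p_1\}$ tending to $p_1$ such that the direction of $p^{(n)}-p_1$ converges to a unit vector $e$. For each $p\in\Gamma$, the points $p^{(n)}+p$ lie on the graph and approach $p_1+p$ from direction $e$. So the tangents at $p_1+p_2$ and $p_1+p_3$ are both parallel to $e$. The same argument at $p_3$ shows that the tangents at $p_1+p_3$ and $p_3+p_4$ are parallel. Then so are the tangents at $p_1+p_2$ and $p_3+p_4$, a contradiction.

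Thus at least three of the four points are isolated. There are only countably many isolated points, so $q$ belongs to a fixed countable union of translates of $\Gamma$. Each translate has area zero. Consequently $|\Phi(E\times E)|=0$, and the area formula gives
$$\int_E\int_E\big|\det(\gamma'(s),\gamma'(t))\big|\,ds\,dt=0.$$
By Fubini's theorem, $\gamma'$ is parallel to one fixed vector almost everywhere on $E$. Above each interval in $Z+Z$, the graph is therefore a segment with this direction, which cannot be vertical. This proves (a).

(b) Take $d$ solutions that are linearly independent modulo affine functions. By (a), we may assume that each is constant on components. The vector $V$ of these solutions satisfies (1) and takes at most $k$ values on $Z+Z$.

The points $V(2x)$, $x\in Z$, affinely span $\mathbb R^d$. Otherwise a nontrivial combination of the solutions would be constant at all points $2x$, and hence on $Z+Z$ by (1). Choose $d+1$ affinely independent points among them. These points and their pairwise midpoints are $(d+1)(d+2)/2$ distinct values of $V$. ∎

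The final count is the simplest case of Freiman's lemma on the size of sumsets.

### 3.3 Consequences

**Corollary 1.** *Let $z$ be a root whose profiled link has a continuous version $H$ with $F_0^{-1}\circ H$ of bounded variation. If the support of $z+z'$ has at most one gap, then $\eta=az+b$ almost surely, with $a\ne0$.*

The variation condition holds if $H$ is piecewise monotone. Under Assumption 3.2 it holds whenever $H$ has bounded variation. For such roots, reversal is indeed the only ambiguity beyond location and scale.

**Proof.** Put $U=F_0^{-1}\circ H$. By Theorem 1, $U(z+z')=\eta+\eta'$ almost surely. By continuity, the identity holds for any two points of the support of $(z,\eta)$. Taking them equal gives $\eta=U(2z)/2$. So (1) holds on the support $Z$ of $z$, and $Z+Z$ is the support of $z+z'$. Apply Theorem 2. The slope is nonzero because $\eta$ is not constant. ∎

**Definition 2.** A candidate $z$ is *observationally equivalent* to $\eta$ if $H(z+z')=F_0(\eta+\eta')$ almost surely for some continuous, strictly increasing $H$.

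**Corollary 2.** *Suppose that the support of the linking probability $F_0(\eta+\eta')$ has $k$ components. Modulo affine functions of $\eta$, the observationally equivalent candidates span a space whose dimension $d$ satisfies $(d+1)(d+2)/2\le k$. If $k\le2$, the fixed effects are identified up to location and positive scale.*

**Proof.** The function $U=H^{-1}\circ F_0$ is continuous and increasing on $[0,2]$. As above, $z=U(2\eta)/2$ and (1) holds on $K_0$. The set $K_0+K_0$ has $k$ components, so Theorem 2 applies. ∎

The bound is attained for every $d$. Let $K_0$ consist of $d+1$ short intervals whose $(d+1)(d+2)/2$ pairwise sums, including the sum of each with itself, are disjoint. Each interval can then be shifted slightly on its own, with the link adjusted in the gaps.

Corollary 2 covers, for example, the middle-thirds Cantor set, for which $K_0+K_0=[0,2]$. It uses the symmetry of the model in an essential way. With sender effects in $\{0,1\}$ and separate receiver effects in $[0,1]$, the index also fills $[0,2]$. But the increasing map $s\mapsto s+\sin(2\pi s)/7$ then turns it into another additive index.

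## 4 Estimation

From here on Assumption 3.2 holds, $N$ is large, and $\varepsilon=\sqrt{\log N/N}$.

### 4.1 Measuring the Gaps

For a compact set $K\subset[0,1]$ and $0<r\le1/2$, define
$$\operatorname{gap}(K)=\big|[0,2]\setminus(K+K)\big|,\qquad
\omega(r,K)=\min\Big\{\big(\log\tfrac1r\big)^{-1/3},\ \frac r{|K|^3}\Big\},$$
where the second entry is infinite if $|K|=0$. The region populated by a vector $z\in[0,1]^N$ at resolution $r$ is
$$K_r(z)=\big\{x\in[0,1]:\ |z_i-x|\le r\text{ for at least }\sqrt N\text{ individuals }i\big\}.$$
The measure of gaps is
$$\Delta(z)=\inf_{\varepsilon\le r\le1/2}\Big\{\operatorname{gap}(K_r(z))+\omega(r,K_r(z))\Big\}.$$
Since $\omega(r,K)\ge r$, we always have $\Delta(z)\ge\varepsilon$.

### 4.2 The Estimator

I first construct a confidence band for the linking probabilities by averaging over agents of similar degree, an idea taken from Chan and Airoldi (2014). Toss an independent fair coin $\xi_{ij}\in\{0,1\}$ for each pair, and put
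$$\tilde d_i=\frac2{N-1}\sum_{j\ne i}\xi_{ij}g_{ij}.$$
Let $I_i$ consist of the $\lceil\sqrt N\rceil$ individuals $l$ with the smallest values of $|\tilde d_l-\tilde d_i|$, and let $\rho_i$ be the largest of those values. Let $\hat p_{ij}$ be the frequency of links among the pairs $\{l,m\}$ with $l\in I_i$, $m\in I_j$, $l\ne m$ and $\xi_{lm}=0$ (zero if there are none). Put $w_i=B^2(\rho_i+12\varepsilon)$.

**Definition 3.** Let $z\in[0,1]^N$, and let $H:[0,2]\to[0,1]$ be $B$-Lipschitz but not necessarily monotone. The fit $(z,H)$ is *admissible* if, for all $i$ and $j$, including $i=j$,
$$\Big|d_i-\frac1N\sum_{l=1}^NH(z_i+z_l)\Big|\le3\varepsilon,\qquad
|H(z_i+z_j)-\hat p_{ij}|\le w_i+w_j.\tag{2}$$

Choose an admissible fit for which $\Delta(z)$ is at most twice its infimum over admissible fits. Let $\underline i$ and $\overline i$ be individuals of smallest and largest degree. The estimator is the DBMM normalisation
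$$\hat\eta_i=\frac{z_i-z_{\underline i}}{z_{\overline i}-z_{\underline i}},$$
truncated to $[0,1]$. Set $\hat\eta=0$ if there is no admissible fit or the denominator vanishes.

## 5 Consistency and Rate of Convergence

The analysis rests on a quantitative form of Theorem 2 and on a concentration lemma. Both are proved in the appendix.

**Theorem 3.** *Let $K\subset[0,1]$ be compact, let $0<\tau\le1/2$, and let $U$ be 1-Lipschitz on $[0,2]$. Suppose that*
$$\big|U(x+y)-\tfrac12U(2x)-\tfrac12U(2y)\big|\le\tau\qquad\text{for all }x,y\in K.\tag{3}$$
*Let $\ell$ be the affine function that agrees with $U$ at $0$ and $2$. Then, for an absolute constant $C$,*
$$\sup_{[0,2]}|U-\ell|\le2\operatorname{gap}(K)+C\,\omega(\tau,K).$$

Write $\bar d(x)=N^{-1}\sum_{j=1}^NF_0(x+\eta_j)$. Its difference quotients lie in $[1/B,B]$.

**Lemma 1.** *For every $\eta\in[0,1]^N$, with probability at least $1-1/N$, all $i$ and $j$ satisfy*
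$$|d_i-\bar d(\eta_i)|\le3\varepsilon,\qquad|\tilde d_i-\bar d(\eta_i)|\le5\varepsilon,\qquad|\hat p_{ij}-F_0(\eta_i+\eta_j)|\le w_i+w_j.$$
*In particular, $(\eta,F_0)$ is admissible on this event.*

**Theorem 4.** *For every $\eta\in[0,1]^N$, the following hold with probability at least $1-1/N$.*

*(a) For every admissible fit $(z,H)$, there are $a,b\in\mathbb R$ with $\max_i|az_i+b-\eta_i|\le C\Delta(z)$.*

*(b) $\max_i|\hat\eta_i-\eta_i|\le C\Delta(\eta)$.*

The bound in (a) is computed from the fit alone. It can be applied to the output of any procedure that passes the checks in Definition 3.

**Proof.** Work on the event of Lemma 1.

*Step 1: the fitted link nearly satisfies (1).* Let $(z,H)$ be admissible. Then
$$\Big|\bar d(\eta_i)-\frac1N\sum_jH(z_i+z_j)\Big|\le6\varepsilon\qquad\text{for all }i.\tag{4}$$
It follows that $|\tilde d_i-\tilde d_l|\le B|z_i-z_l|+22\varepsilon$ for all $i$ and $l$.

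Fix $r\in[\varepsilon,1/2]$. For each $x\in K_r(z)$, choose an individual $i(x)$ with $|z_{i(x)}-x|\le r$. At least $\lceil\sqrt N\rceil$ entries of $z$ lie within $2r$ of $z_{i(x)}$. Hence $\rho_{i(x)}\le24Br$ and $w_{i(x)}\le36B^3r$.

The function $U=F_0^{-1}\circ H$ is $B^2$-Lipschitz. Both the fit and the truth satisfy the second inequality in (2). Therefore, for $x,y\in K_r(z)$,
$$|U(x+y)-\eta_{i(x)}-\eta_{i(y)}|\le2B\big(w_{i(x)}+w_{i(y)}\big)+2B^2r\le146B^4r.$$
Using this at $(x,y)$, $(x,x)$ and $(y,y)$ shows that $U/(300B^4)$ satisfies (3) on $K_r(z)$ with $\tau=r$. Let $as+2b$ be the affine function that agrees with $U$ at $0$ and $2$. It does not depend on $r$, so Theorem 3 gives
$$\sup_{s\in[0,2]}|U(s)-as-2b|\le C\Delta(z).\tag{5}$$

*Step 2: from the link to the coefficients.* Put $e_i=az_i+b-\eta_i$. There are symmetric numbers $\kappa_{ij}\in[1/B,B]$ such that
$$F_0(a(z_i+z_j)+2b)-F_0(\eta_i+\eta_j)=\kappa_{ij}(e_i+e_j).$$
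By (4), (5) and $\Delta(z)\ge\varepsilon$,
$$\Big|\frac1N\sum_j\kappa_{ij}(e_i+e_j)\Big|\le\zeta:=C\Delta(z)\qquad\text{for all }i.\tag{6}$$
Let $\|e\|^2=N^{-1}\sum_ie_i^2$. Multiplying the sum in (6) by $e_i$ and averaging over $i$ gives
$$\frac{\|e\|^2}B\le\frac1{2N^2}\sum_{i,j}\kappa_{ij}(e_i+e_j)^2\le\zeta\|e\|.$$
So $\|e\|\le B\zeta$. Returning to (6), we get $|e_i|/B\le\zeta+B\|e\|\le(1+B^2)\zeta$. This proves (a).

*Step 3: normalisation.* The truth is admissible, so the selected fit has $\Delta(z)\le2\Delta(\eta)$. By (a), the vector $y=az+b$ is within $C\Delta(\eta)$ of $\eta$ in every entry.

For each $r$ we have $\operatorname{gap}(K_r(\eta))\ge2(\min_i\eta_i-r)$. Hence $\min_i\eta_i\le\Delta(\eta)$, and likewise $\max_i\eta_i\ge1-\Delta(\eta)$. By Lemma 1, $\eta_{\underline i}$ and $\eta_{\overline i}$ are within $6B\varepsilon$ of this minimum and maximum. Thus $|y_{\underline i}|$ and $|y_{\overline i}-1|$ are at most $C_1\Delta(\eta)$, where $C_1$ depends only on $B$.

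If $C_1\Delta(\eta)\le1/4$, then $a\ne0$, so $z$ and $y$ have the same DBMM normalisation. That normalisation is within $C\Delta(\eta)$ of $\eta$. If $C_1\Delta(\eta)>1/4$, then (b) holds because of the truncation. ∎

**Corollary 3.** *Let the fixed effects be sampled as in Assumption 1.2, and suppose that the support of the linking probabilities has no gap. Then $\max_i|\hat\eta_i-\eta_i|\to0$ in probability. If, in addition, $K_0$ is a finite union of nondegenerate intervals on which $\eta$ has a density bounded away from zero, then*
$$\max_i|\hat\eta_i-\eta_i|=O_p\big(\sqrt{\log N/N}\big).$$

**Proof.** Here $K_0+K_0=[0,2]$. For fixed $r$, cover $K_0$ by finitely many intervals of radius $r/2$ centred in $K_0$. Each has positive probability. So, with probability tending to one, each contains at least $\sqrt N$ individuals. Then $K_0\subset K_r(\eta)$ and $\Delta(\eta)\le(\log(1/r))^{-1/3}$. Letting $r\to0$ proves the first claim.

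For the second, take $r=\varepsilon$. There are $O(1/\varepsilon)$ covering intervals, each with expected count at least a constant times $\sqrt{N\log N}$. By the Chernoff bound, $K_0\subset K_\varepsilon(\eta)$ with probability tending to one. In that case $\Delta(\eta)\le\varepsilon/|K_0|^3$. ∎

## 6 Clustering

### 6.1 Two Clusters

Let the support consist of two intervals of lengths $\alpha$ and $\beta$, separated by a distance $D$. The index then fills three intervals, one for each type of pair. The lower and middle intervals meet exactly when $D\le\alpha$. The middle and upper intervals meet exactly when $D\le\beta$.

If $D\le\max(\alpha,\beta)$, there is at most one gap, and Corollary 2 gives identification. If $D>\max(\alpha,\beta)$, the upper cluster can be moved arbitrarily far upwards. Stretching $F_0$ smoothly across the two gaps leaves every linking probability unchanged. Hence the model is identified if and only if
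$$D\le\max(\alpha,\beta).$$

A continuous density with bounded support, as assumed in Stephan (2024), is therefore not sufficient for identification. The clustering experiment in that paper places most agents in $[-1,1]$ and the rest in $[2.3,3.5]$. A population on these two intervals is identified. It would cease to be identified, under any normalisation, if the upper interval were shifted to begin above $3$.

### 6.2 The Cost of Not Knowing the Error Distribution

If $F_0$ is known, Step 2 above shows that solving the degree inequalities in (2) with $H=F_0$ gives error at most $C\varepsilon$, for every $\eta$. If $F_0$ is unknown, the bound in Theorem 4 cannot be improved as a function of $\Delta$.

**Theorem 5.** *Let $16\varepsilon\le\delta\le1$. For every estimator $\check\eta$, there are $\eta$ with $\min_i\eta_i=0$, $\max_i\eta_i=1$ and $\Delta(\eta)\le\delta$, and $F_0$ satisfying Assumption 3, such that*
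$$P\Big(\max_i|\check\eta_i-\eta_i|\ge\delta/48\Big)\ge\tfrac12.$$

**Proof.** Put $\theta=\delta/24$ and $\alpha_m=1/3-m\theta$ for $m=1,2$. Let $\eta^{(m)}$ place $\lfloor N/2\rfloor$ individuals at equal spacing on $[0,\alpha_m]$ and the others at equal spacing on $[1-\alpha_m,1]$, endpoints included.

The spacing is at most $1/N$, so $K_\varepsilon(\eta^{(m)})$ contains both intervals and has length at least $1/2$. The sums of the two intervals leave two gaps, each of length $3m\theta$. Hence $\Delta(\eta^{(m)})\le12\theta+8\varepsilon\le\delta$.

Let $\psi$ be the increasing piecewise linear bijection of $[0,2]$ that maps the three index intervals of the second design onto those of the first. Its slope is $\alpha_1/\alpha_2\in[1,7/6]$ on these intervals and $1/2$ on the gaps. For all $i$ and $j$,
$$\psi(\eta_i^{(2)}+\eta_j^{(2)})=\eta_i^{(1)}+\eta_j^{(1)}.$$
The links $F_1(s)=(1+s)/4$ and $F_2=F_1\circ\psi$ both satisfy Assumption 3. The models $(\eta^{(1)},F_1)$ and $(\eta^{(2)},F_2)$ generate the same distribution of networks, while $\max_i|\eta_i^{(1)}-\eta_i^{(2)}|=\theta$. Under one of them, the error is at least $\theta/2$ with probability at least $1/2$. ∎

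## 7 Conclusion

Matching degrees with an unrestricted link recovers the linking probabilities. Whether it recovers the individual coefficients depends on gaps in the index. Gaps in a fitted index allow spurious solutions, and gaps in the true index can destroy identification. Over the class $\{\Delta(\eta)\le\delta\}$, the minimax error has order $\delta$ for all $\delta$ between $16\sqrt{\log N/N}$ and one. Not knowing the error distribution can thus have a statistical cost as well as a computational one.

I do not know whether the logarithmic term in Theorem 3, which matters only when $K$ has very small measure, can be replaced by a power of $\tau$. The constants are not optimised, and I have not studied how to compute the estimator efficiently.

## 8 Appendix

### 8.1 Proof of Theorem 3

Three published results are used.

**Sums of continua** (Banakh, Jabłońska and Jabłoński 2018, Theorem 4). If two compact connected planar sets both contain the origin, and contain vectors $e_1$ and $e_2$ respectively, then their sum has area at least $|\det(e_1,e_2)|$.

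**Plünnecke's inequality** (see Petridis 2012). If a finite nonempty subset $A$ of an abelian group has $\#(A+A)\le\kappa\,\#A$, then $\#(A+A+A+A)\le\kappa^4\,\#A$. The same holds for the area of a compact planar set of positive area. To see this, apply the inequality to the points of $n^{-1}\mathbb Z^2$ within $10/n$ of $A$ and let $n\to\infty$.

**The geometric lemma** (Jones 1989; see also Dorronsoro 1985). Let $U$ be 1-Lipschitz on $\mathbb R$. For a dyadic interval $Q$, let $3Q$ be its concentric triple, and put
$$\beta(Q)=|Q|^{-1}\min_{h\text{ affine}}\ \sup_{3Q}|U-h|.$$
Then $\sum_{Q\subset[0,4)}\beta(Q)^2|Q|\le C$, for an absolute constant $C$.

**Step 1: reduction to an area.** Extend $U$ by constants outside $[0,2]$. Put $u(x)=U(2x)/2$ and
$$\Phi(s,t)=(s+t,\ U(s)+U(t)),\qquad\Omega=\Phi\big((K+K)^2\big).$$
The map $\Phi$ is symmetric, and its Jacobian is at most two in absolute value.

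For $p\in(0,2)$, consider the graphs of $U$ above $[0,p]$ and above $[p,2]$. Their chords have determinant $2(\ell(p)-U(p))$. The first cited result and the area formula give
$$2|U(p)-\ell(p)|\le|\Phi([0,2]^2)|\le|\Omega|+4\operatorname{gap}(K).$$
It remains to show that $|\Omega|\le C\omega(\tau,K)$.

**Step 2: the bound $C\tau/|K|^3$.** Suppose $|K|>0$. The compact set
$$A=\{(x,y):x\in K,\ |y-u(x)|\le\tau\}$$
has area $2\tau|K|$. By (3), $A+A$ lies within vertical distance $3\tau$ of the graph of $U$ above $[0,2]$, so $|A+A|\le12\tau$. Also by (3), $A+A$ contains the graph above $K+K$. Hence $\Omega\subset A+A+A+A$, and Plünnecke's inequality gives
$$|\Omega|\le(6/|K|)^4\cdot2\tau|K|=2592\,\tau/|K|^3.$$

The remaining steps prove the logarithmic bound. They carry out the argument of Theorem 2 at many scales. Put
$$M=2^{12},\qquad r_j=M^{-j},\qquad T=\Big\lfloor\frac{\log(1/\tau)}{2\log M}\Big\rfloor.$$
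If $T=0$, the bound follows from $|\Omega|\le8$. Otherwise put $\lambda=T^{-1/3}$, and note that $\tau\le M^{-2T}\le\lambda r_j$ for $0\le j\le T$. A *cell of level $j$* is an interval $[mr_j,(m+1)r_j)\subset[0,3)$ with $m$ an integer. All cells are dyadic intervals.

**Step 3: most sums come from points with neighbours at many scales.** Call a cell $Q$ of level $j$ *spread* if $K\cap Q$ has diameter greater than $r_{j+1}$. If $Q$ is not spread, at most two of its $M$ children meet $K$. For $x\in K$, let $n(x)$ be the number of levels $j<T$ at which the cell of $x$ is spread. This number depends only on the level-$T$ cell of $x$.

Start from a level-zero cell that meets $K$; there are at most two. Descend by repeatedly choosing a uniformly random child that meets $K$. A level-$T$ descendant with value $n$ is reached with probability at least $2^{-T}M^{-n}$. Consequently, the number of ordered pairs of level-$T$ cells meeting $K$ with $n+n'\le3T/4$ is at most $4^{T+1}M^{3T/4}$.

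Let $E$ be the union of the sums of these pairs of cells. Then
$$|E|\le2M^{-T}\cdot4^{T+1}M^{3T/4}=8\cdot2^{-T}.$$
With $S=(K+K)\setminus E$, it follows that
$$|\Omega|\le|\Phi(S^2)|+32\cdot2^{-T}.\tag{7}$$

Every $q\in\Phi(S^2)$ can be written as $q=\Phi(x_1+x_2,\ x_3+x_4)$, with $x_i\in K$ and $\sum_in(x_i)>3T/2$. Let $J$ be the set of levels $j<T$ at which at least two of the four points lie in spread cells. Then $3T/2<4\,\#J+(T-\#J)$, so
$$\#J>T/6.\tag{8}$$

**Step 4: an exceptional set at each level.** Call a cell *flat* if $\beta(Q)\le\lambda$, and *rough* otherwise. For a flat cell, let $\sigma(Q)$ be the slope of a minimising affine function.

For cells $Q,Q'$ of level $j$, let $R(Q,Q')$ be the set of points within vertical distance $4\tau$ of $\Phi(Q\times Q')$. This set has width $2r_j$. Its vertical sections have length at most $2r_j+8\tau\le10r_j$. If both cells are flat and
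$$|\sigma(Q)-\sigma(Q')|\le32M\lambda,\tag{9}$$
then its vertical sections have length at most $(32M+12)\lambda r_j$.

Let $X_j$ be the union of the sets $R(Q,Q')$ over all pairs of level $j$ in which either one cell is rough, or both are flat and satisfy (9). There are $3/r_j$ cells of level $j$, so
$$|X_j|\le C\lambda+C\sum_{Q\text{ rough, of level }j}|Q|.$$
By the geometric lemma,
$$\sum_{j<T}|X_j|\le C(\lambda T+\lambda^{-2}).\tag{10}$$

**Step 5: the point $q$ lies in $X_j$ for every $j\in J$.** By (3), each of the three pairings of $x_1,\dots,x_4$ is sent by $\Phi$ to a point within vertical distance $2\tau$ of $(\sum_ix_i,\sum_iu(x_i))$. So $q$ belongs to $R(Q,Q')$ for the two level-$j$ cells determined by any pairing. If one of the six pairwise sums lies in a rough cell, then $q\in X_j$.

Otherwise all six cells are flat. Write $\sigma_{il}$ for the slope of the cell containing $x_i+x_l$. Relabel so that $x_1$ and $x_3$ lie in spread cells. There is $x'\in K$ with $r_{j+1}/2<|x'-x_1|<r_j$. For $l=2,3$, consider the increment
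$$U(x'+x_l)-U(x_1+x_l).$$
By (3), it is within $2\tau$ of $u(x')-u(x_1)$. By flatness, it is within $2\lambda r_j$ of $\sigma_{1l}(x'-x_1)$. Comparing $l=2$ with $l=3$ gives
$$|\sigma_{12}-\sigma_{13}|\le\frac{8\lambda r_j}{r_{j+1}/2}=16M\lambda.$$
The same argument at $x_3$ gives $|\sigma_{13}-\sigma_{34}|\le16M\lambda$. Hence the cells of $x_1+x_2$ and $x_3+x_4$ satisfy (9), and again $q\in X_j$.

By (8), every point of $\Phi(S^2)$ therefore lies in more than $T/6$ of the sets $X_j$. From (10),
$$|\Phi(S^2)|\le\frac6T\sum_{j<T}|X_j|\le CT^{-1/3}.$$
Together with (7), this gives $|\Omega|\le C(\log(1/\tau))^{-1/3}$. ∎

### 8.2 Proof of Lemma 1

The variables $d_i$ and $\tilde d_i$ have the same mean, which is within $1/N\le\varepsilon$ of $\bar d(\eta_i)$. By Hoeffding's inequality, each of the events $|d_i-Ed_i|>2\varepsilon$ and $|\tilde d_i-E\tilde d_i|>4\varepsilon$ has probability at most $2N^{-4}$. So the first two claims hold for all $i$ outside an event of probability $4N^{-3}$. The second claim implies
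$$|\eta_l-\eta_i|\le B(\rho_i+10\varepsilon)\qquad\text{for }l\in I_i.\tag{11}$$

Put $k=\lceil\sqrt N\rceil$. Any two sets of $k$ individuals determine at least $k(k-1)/2$ unordered pairs with one member in each. The probability that fewer than a quarter of these pairs have $\xi_{lm}=0$ is at most $e^{-k(k-1)/16}$. There are at most $N^{2k}$ choices of the two sets. Thus, outside an event of probability $o(1/N)$, every $\hat p_{ij}$ averages at least $k(k-1)/8\ge N/9$ links.

Now condition on all coins and on the links with $\xi_{lm}=1$. The sets $I_i$ are then fixed, and the remaining links are independent with their original probabilities. By Hoeffding's inequality, $\hat p_{ij}$ differs from its conditional mean by more than $4\varepsilon$ with probability at most $2N^{-32/9}$. By (11), that mean is within $B^2(\rho_i+\rho_j+20\varepsilon)$ of $F_0(\eta_i+\eta_j)$. A union bound over $i$ and $j$ proves the third claim. The failure probabilities add up to less than $1/N$ for large $N$, uniformly in $\eta$ and $F_0$. ∎
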